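# The optimal recourse problem in discrete time: quasi-polynomial sample complexity for convex problems of fixed state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex recourse problems with $N$ stages in which consecutive stages are linked by a state vector of fixed dimension $m$. The observations may have any dimension and any dependence on the past, and their law is accessible only by conditional sampling. Costs and states are bounded, and recourse is complete on a neighborhood of the state set, of width $r_0$. It is shown that a feasible policy within $\varepsilon$ of the optimum can be executed with $\exp\{(\log T)^{C(m)}\}$ samples, where $T=16N/(r_0\varepsilon)$. Thus, for fixed $m$, no exponential dependence on the horizon or the accuracy is needed. No smoothness, strong convexity, discounting or mixing is assumed. The bound concerns samples and not arithmetic operations. The proof uses multipliers to eliminate the state variables one at a time. It is applied to separable problems with a fixed number of inequality constraints, which are then satisfied up to an expected violation $\varepsilon$.

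## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_N)$ be a sequence of random vectors, and write $\xi^k=(\xi_1,\dots,\xi_k)$. At stage $k$ one observes $\xi_k$, selects a state $x_k\in D=[-1,1]^m$, and pays $c_k(\xi^k,x_{k-1},x_k)$. The initial state $x_0\in D$ is given. The problem is

**P** Minimize $E\sum_{k=1}^N c_k(\xi^k,x_{k-1},x_k)$ over all nonanticipative $(x_1,\dots,x_N)$.

We make two assumptions.

**(A1)** Each $c_k$ is a normal convex integrand in $(x,x')\in R^m\times D$, with values in $[0,1]\cup\{+\infty\}$.

**(A2)** There is $r_0\in(0,1]$ such that, for all $k$, $\xi^k$ and $x\in(1+r_0)D$, some $x'\in D$ has $c_k(\xi^k,x,x')<\infty$.

Infinite values represent constraints, of which there may be any number. Decision variables that belong to a single stage have been minimized out, so their number is also unrestricted. Condition (A2) is relatively complete recourse with a margin.

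The law of $\xi$ is given by a *simulator*. Each call takes a history $\xi^k$ and returns an independent sample of $\xi_{k+1}$ from a fixed regular conditional distribution. The function $c_k(\xi^k,\cdot,\cdot)$ is known once $\xi^k$ is. We ask how many calls are needed in order to act nearly optimally.

Rockafellar and Wets [1] showed that, under strict feasibility and essentially complete recourse, a convex recourse problem decomposes by means of summable multipliers. For a separable problem with $m$ constraints, the future enters the decision at each stage only through $m$ expected prices. They point out the computational value of this, provided that the multipliers can be generated. But the prices are functions of the whole history, and their recursive definition nests $N$ conditional expectations. It is therefore not clear that having few of them helps.

We prove that it does. Under (A1) and (A2), for each fixed $m$, the number of calls needed is quasi-polynomial in $N$, $1/\varepsilon$ and $1/r_0$. The exponent $C(m)$ is large, and we do not propose the procedure for practical use. Deterministic operations on the convex functions at a single history are not counted.

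For arbitrarily dependent data, the bounds known to us are exponential in $N$ or in a power of $1/\varepsilon$. Sampled scenario trees require a number of scenarios exponential in $N$ [2], [3], as does dynamic stochastic approximation [4]. Polynomial dependence on $N$ in fixed dimension is known for dual dynamic programming, but with stagewise independent data [5], [6].

The closest earlier work is that of Chen and Goldberg [7] on optimal stopping, Cetin, Chen and Goldberg [8] on packing, and Zhang and Jaillet [9] on convex programs. These authors run an iteration on the whole scenario tree and evaluate it only where needed. We borrow that device. Its cost is exponential in the number of iterations, which for nonsmooth problems is a power of $1/\varepsilon$ in their methods. Our contribution is a method whose number of iterations is polylogarithmic in both $N$ and $1/\varepsilon$. See [10] for a recent account of the general question.

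The idea is as follows. An error in the future prices can affect the present ones only if two nearly optimal primal paths and two nearly optimal dual paths stay apart, in the sense that $\langle y-y',x-x'\rangle$ stays away from zero. Four such paths supply a coordinate along which the link between stages can be priced out. What remains is a problem of dimension $m-1$ (§4). The four paths are in turn constructed by solving problems of this kind, over horizons that double (§5). Where no such paths continue, the error is forgotten (§6).

The proof uses the duality of discrete time Bolza problems [11], enlargements of monotone operators [12], exponential weights [13], and volumes of order intervals, which are the regions of Macbeath [14].

## 2. Basic results

**THEOREM 1.** *For each $m$ there is $C(m)$ with the following property. Assume* (A1) *and* (A2)*, let $0<\varepsilon\le1$, and put $T=16N/(r_0\varepsilon)$. There is a randomized nonanticipative policy which is almost surely feasible, has expected cost at most $\inf \mathrm P+\varepsilon$, and makes at most $\exp\{(\log T)^{C(m)}\}$ simulator calls. It uses no other information about the law of $\xi$.*

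Simulating this policy polynomially many times also estimates $\inf\mathrm P$.

We deduce the theorem from a statement about finite trees. Take a tree of depth $N$ in which every node other than a leaf has $s$ equally likely children. Quantities attached to nodes are written as adapted processes, and $E^t$ is conditional expectation at time $t$.

A *tree problem of dimension $m$* is given by finite convex functions $f_t(x,x')$, where $x\in D$ and $x'$ assigns a point of $D$ to each child, such that
$$|f_t(x,x')-f_t(z,z')|\le B\,(|x-z|_1+E^t|x'-z'|_1).$$
Its value functions are
$$V_N=0,\qquad V_t(x)=\min_{x'}\{f_t(x,x')+E^tV_{t+1}(x')\}.\tag{2.1}$$
They are convex and $B$-Lipschitz.

Every node carries a record, initially its function $f_t$. In one *round*, each node computes a new record from:

- the records of its ancestors, itself included, and of their children;
- approximations, within $T^{-C}$, of at most $T^C$ expectations $E^tZ$, where $Z$ is read from the records at the leaves and $|Z|\le T^C$.

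The approximation errors may be arbitrary. Here and below, $C$ denotes constants depending only on $m$.

**THEOREM 2.** *Let $T\ge\max\{16,N,B,1/\varepsilon\}$. For a tree problem of dimension $m$, one can obtain in $(\log T)^{C}$ rounds convex $B$-Lipschitz functions $\hat V_t$ such that $V_t-\hat V_t$ has oscillation at most $\varepsilon$ on $D$ at every node.*

A policy that minimizes (2.1) with $\hat V$ in place of $V$ is then within $N\varepsilon$ of the optimum.

*Proof of Theorem 1 from Theorem 2.* Put
$$Q_N=0,\qquad H_k(x)=\min_{x'\in D}\{c_k(x,x')+Q_k(x')\},\qquad Q_{k-1}=E^{k-1}H_k .$$
Then $\inf\mathrm P=Q_0(x_0)$. By (A2), $H_k$ is convex with values in $[0,N]$ on $(1+r_0)D$. Hence $H_k$ and $Q_k$ are $B$-Lipschitz on $D$, with $B=N/r_0$. On $D$ they are therefore unchanged if $c_k$ is replaced by
$$\tilde c_k(x,x')=\min_{z,z'\in D}\{c_k(z,z')+B|x-z|_1+B|x'-z'|_1\}.$$

Given $\xi^k$, consider the random tree obtained by sampling $s$ successors of every history. At each node let $f$ be the average of the functions $\tilde c$ of its children. We first round each $\tilde c$, within $T^{-C}$, to a member of a fixed finite family of convex $B$-Lipschitz functions. This makes all subsequent operations measurable.

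The expected uniform error of the value function at one level is at most that at the next level, plus the rounding error, plus the error of one sample mean. Hoeffding's inequality on a grid shows that for $s=T^C$ the error at the root is at most $\varepsilon/(8N)$.

Run Theorem 2 on this tree, with accuracy $\varepsilon/(4N)$. Estimate each expectation by averaging over $T^C$ random descendant leaves, drawn independently for each node and round. The tree has at most $s^{N+1}$ nodes. By Hoeffding's inequality and a union bound, all estimates have the required accuracy, except with probability $T^{-C}$. If a step cannot be completed, return the zero function. The output $\hat V$ at the root thus satisfies
$$E\operatorname{osc}(\hat V-Q_k)\le\varepsilon/N.$$

Each record depends on at most $T^C$ records of the preceding round. Generate nodes and records only when they are requested, and retain them. The output at the root then requires at most $\exp\{(\log T)^C\}$ calls.

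Finally choose $x_k$ to minimize $c_k(\xi^k,x_{k-1},\cdot)+\hat V$. This choice is feasible, and its expected excess in the dynamic programming equation is at most $\varepsilon/N$. Sum over $k$. ∎

Theorem 2 is proved in §§3–6 by induction on $m$. For $m=0$ there is nothing to prove. **Henceforth $m\ge1$, and Theorem 2 is assumed in dimension $m-1$.**

We may suppose $T$ large. Put $L=\log T$. A number is *moderate* if it is at most $L^C$. A *small* parameter is the reciprocal of a moderate one. An error is *negligible* if it can be made less than any prescribed power of $1/T$. Negligible tolerances are fixed last. To *compute* something means to obtain it in a moderate number of rounds.

## 3. Duality and flows

### A. The dual recursion

Let $D^*=[-B,B]^m$. For a convex $B$-Lipschitz function $V$ on $D$, define
$$V^*(y)=\max_{x\in D}\{\langle x,y\rangle-V(x)\},\qquad \Gamma^V(x,y)=V(x)+V^*(y)-\langle x,y\rangle\ge0 .$$
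Let $\partial V$ be the zero set of $\Gamma^V$ in $D\times D^*$.

Since $V$ has a convex $B$-Lipschitz extension to $R^m$, every $x\in D$ occurs in $\partial V$. So does every $y\in D^*$. Moreover, every subderivative of $V$ at an interior point of a segment is realized by a pair in $\partial V$.

Put
$$g_t(y,y')=\max_{x,x'}\{\langle x,y\rangle-E^t\langle x',y'\rangle-f_t(x,x')\}.$$
The minimax theorem gives
$$V_t^*(y)=\min_{y'}\{g_t(y,y')+E^tV^*_{t+1}(y')\},\tag{3.1}$$
where $y'$ takes values in $D^*$. The function $g_t$ is convex and $1$-Lipschitz. Thus (3.1) has the same form as (2.1), and **every construction below applies equally to the dual side.**

For a primal path $x_t$ and a dual path $y_t$, let
$$\gamma_t=f_t(x_t,x_{t+1})+g_t(y_t,y_{t+1})-\langle x_t,y_t\rangle+E^t\langle x_{t+1},y_{t+1}\rangle\ge0 .$$
Write $\Gamma_t=\Gamma^{V_t}$. The *regrets* $r_t(x)$ and $r_t(y)$ are the excesses of the two steps over the minima in (2.1) and (3.1). Then
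$$\gamma_t+E^t\Gamma_{t+1}(x_{t+1},y_{t+1})=\Gamma_t(x_t,y_t)+r_t(x)+r_t(y).\tag{3.2}$$

We measure accuracy by
$$\Delta(V,W)=\max\{-\langle y-y',x-x'\rangle:\ (x,y)\in\partial V,\ (x',y')\in\partial W\}.$$
Let $v,w$ be the slopes of $V,W$ along a segment parametrized by $[0,1]$. Then
$$v(a)\ge w(a')-\Delta(V,W)/(a-a')\qquad(0<a'<a<1).\tag{3.3}$$
Integrating with $a-a'=h$ gives $\operatorname{osc}(V-W)\le\Delta/h+CBh$.

The initial choice $\hat V=0$ has $\Delta\le4mB$. It therefore suffices to halve a uniform bound on $\Delta(V_t,\hat V_t)$, and to repeat this $O(L)$ times. Rescaling costs, which keeps $B$ polynomially bounded, we assume that we have estimates with
$$\Delta(V_t,\hat V_t)\le1\ \text{ at all nodes},\qquad \hat V_t(0)=0,\qquad \hat V_N=0.\tag{3.4}$$
**Our task is to compute new estimates with $\Delta\le1/2$.**

Write $\hat\Gamma=\Gamma^{\hat V}$. The value function $W$ *truncated at* a stopping time $\tau$ satisfies (2.1) before $\tau$, with $W_\tau=\hat V_\tau$. Regrets refer to $V$ unless they carry a superscript $W$.

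**LEMMA 1.** (a) *Continue pairs $(x,y)\in\partial V_t$ and $(x',y')\in\partial W_t$ optimally for $V$ and $W$ respectively. Up to $\tau$ they remain in these sets, and $\langle y-y',x-x'\rangle$ is a supermartingale bounded below by $-1$. In particular $\Delta(V_t,W_t)\le1$.*

(b) *For $0<\eta\le1$, any two functions $\Gamma',\Gamma''$ among $\Gamma,\hat\Gamma,\Gamma^W$ satisfy $\Gamma'\le(1+\eta)\Gamma''+CL/\eta$.*

(c) *A $W$-optimal path has conditional expected total regret at most $CL$ up to $\tau$.*

*Proof.* By (3.2), for $V$ and for $W$, each pair remains in its set and has $\gamma_t=0$. The expected decrement of the product is the sum of $\gamma_t$ over the two crossed pairs, so it is nonnegative. At $\tau$ the product is at least $-1$ by (3.4). This proves (a).

The number $\Gamma(x,y)$ is the maximum of $\int_0^1(\langle y,u\rangle-v(a))\,da$ over segments from $x$ to $x+u\in D$. Use (3.3) with $a'=a/(1+\eta)$. The integral is at most
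$$(1+\eta)\Gamma^W(x,y)+\int_0^1\min\{2/(\eta a),\,4mB\}\,da .$$
The last term is at most $CL/\eta$. The same argument applies with the roles reversed, and to $\hat V$. Composing two such inequalities gives the remaining cases of (b).

For (c), complete the path to a pair in $\partial W$, sum (3.2), and apply (b) at $\tau$. ∎

### B. Flows

We need to be able to abandon part of a path without losing convexity. Let $\mathcal K=\{(\mu,\mu x):\mu\ge0,\ x\in D\}$. We call $\mu$ the *mass* and $x$ the *position*.

A *primal flow* $p$ from a node consists of adapted *departures* $d_t=(\mu_t,\mu_tx_t)$ and *exits* $e_{t+1}$ in $\mathcal K$, such that
$$\operatorname{mass}(d_{t+1}+e_{t+1})=\mu_t\le1 .$$
Departures at the leaves are zero. Time is counted from the starting node. A dual flow $q$ has departures $d^*_t=(\nu_t,\nu_ty_t)$ and exits $e^*_{t+1}$.

Extend $f,g,V,V^*$ by positive homogeneity. Extend $\gamma$ and the functions $\Gamma$ by homogeneity in the primal and the dual argument separately. Define
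$$r_t(p)=f_t(d_t,d_{t+1}+e_{t+1})+E^t\{V_{t+1}(d_{t+1})+V_{t+1}(e_{t+1})\}-V_t(d_t)\ge0,$$
and $R_t(p)=E^t\sum_{k\ge t}r_k(p)$. The *regret* of $p$ is $R_0(p)$.

For a pair of flows put $G_t=\Gamma_t(d_t,d_t^*)$, and define the *loss*
$$\ell_t(p,q)=\gamma_t+E^t\{\Gamma(e_{t+1},d^*_{t+1})+\Gamma(d_{t+1},e^*_{t+1})+\Gamma(e_{t+1},e^*_{t+1})\}.$$
Here $\gamma_t$ refers to the steps from $d_t$ to $d_{t+1}+e_{t+1}$ and from $d^*_t$ to $d^*_{t+1}+e^*_{t+1}$. The loss is nonnegative and sublinear in either flow. Expansion gives
$$\ell_t+E^tG_{t+1}=G_t+\nu_tr_t(p)+\mu_tr_t(q).\tag{3.5}$$

Consequently $S_t(p,q)=G_t+\nu_tR_t(p)+\mu_tR_t(q)$ is a nonnegative supermartingale:
$$S_t-E^tS_{t+1}=\ell_t+E^t\{(\nu_t-\nu_{t+1})R_{t+1}(p)+(\mu_t-\mu_{t+1})R_{t+1}(q)\}.\tag{3.6}$$
With $s_t=S_t/(\mu_t\nu_t)$, the *pairing* of four flows of positive mass is
$$\langle y_t-y'_t,x_t-x'_t\rangle=s_t(p,q')+s_t(p',q)-s_t(p,q)-s_t(p',q').\tag{3.7}$$
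These formulas also hold for $W$, and for flows followed only up to a stopping time, with regrets counted up to that time.

We use three operations on flows.

- To *stop* a flow at $\rho$ is to send its departure at $\rho$ to the exit. This does not increase regret.
- To *close* a flow at $\theta$ is to make one more step, optimal for $\hat V_{\theta+1}$, and then stop. By Lemma 1(c) this adds regret at most $CL$.
- To *split off* $d'$ from a departure $d$ is to send $d-d'\in\mathcal K$ to the exit. The splitting adds regret at most $\Gamma(d',y)+\Gamma(d-d',y)$, for any $y\in D^*$.

The loss involves the unknown $\Gamma$. Its observable substitute $\ell^+$ is obtained by using
$$\Gamma^+=(1+\eta_0)\hat\Gamma+C_1L/\eta_0,$$
extended homogeneously. We take $C_1$ so large that $\Gamma^+\ge1+\max\{\Gamma,\Gamma^W\}$ for unit masses. Unless stated otherwise, $\eta_0=1$. The constant terms telescope, and in that case
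$$\ell^+_t\ge\ell_t+E^t(\mu_t\nu_t-\mu_{t+1}\nu_{t+1}),\qquad E^t\sum_{k\ge t}\ell_k^+\le C(S_t+L).\tag{3.8}$$

## 4. Elimination of one state variable

A *frame* consists of two primal flows, two dual flows, and a stopping time called its start. A *system of size $M$* is a list of at most $M$ frames from one node.

A frame of the system *covers* time $t$ if it has started and, at all times from its start through $t$, its four masses and the absolute value of its pairing are at least $1/M$. The *end* of the system is the first time not covered by any frame. All sizes below are moderate.

### A. Minimization over flows

Consider a system of size $M$ with end $\tau$, a stopping time $0<\theta\le\tau$, a dual flow $q$, and a compact convex set $\mathcal D$ of initial departures. We wish to minimize
$$J(p)=E\Big\{\sum_{t<\theta}\alpha_t\ell^+_t(p,q)+\Psi(d_\theta)\Big\}.\tag{4.1}$$
Here $0\le\alpha_t\le M$ is adapted and $\eta_0\ge1/M$. The function $\Psi\ge0$ is closed, convex, possibly infinite, and known at time $\theta$, with $\Psi(0)\le M$.

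Write $p^\rho$ for $p$ stopped at $\rho$ on $\{\rho<\theta\}$. For $\rho>0$, sublinearity gives
$$J(p^\rho)\le J(p)+E\{(\alpha_{\rho-1}\Gamma^+(d_\rho,d^*_\rho)+\Psi(0))1_{\rho<\theta}\}.\tag{4.2}$$
Let $\bar F$ be the mean of the primal flows of the system.

**LEMMA 2.** *For any small $\eta$ one can compute a flow $\hat p$ with initial departure in $(1-2\eta')\mathcal D+\eta'd_0(\bar F)$, where $\eta'\le\eta$ is small and depends only on $M$, $\eta$ and $L$. It has the following property.*

*Let $p$ start in $\mathcal D$. Suppose that $J(p)$, $S_0(p,q)$, $S_0(p,H)$, $S_0(F,q)$ and $S_0(F,H)$ are at most $M$, for all primal flows $F$ and dual flows $H$ of the system. Then there is a stopping time $\rho>0$ such that*
$$\Pr(\rho<\theta)\le\eta,\qquad J(\hat p)\le J(p^\rho)+\eta .$$

*Proof.* Let $F^1,\dots,F^n$ be the primal flows of the system, stopped at $\theta$. Call a node *inner* if $0<t<\theta$. At an inner node take the first covering frame, with positions $x',x'',y',y''$. For $d=(\mu,z)$ put
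$$\lambda(d)=\frac{\langle y'-y'',z-\mu x''\rangle}{\langle y'-y'',x'-x''\rangle},\qquad \Pi d=d-\lambda(d)(1,x')-(\mu-\lambda(d))(1,x'').$$
The vector $\Pi d$ has mass zero and is orthogonal to $y'-y''$. It therefore lies in a space of dimension $m-1$. We can write
$$d=\Pi d+\sum_jc^j_t(d)\,d_t(F^j),$$
where $c_t$ is linear and has only two nonzero components. Set $c_t=0$ at all other nodes.

*Step 1: regularity of the competitor.* We claim that $p$ can be stopped, on an event of probability at most $\eta$, so that the increments $w_{t+1}=c_{t+1}(d_{t+1})-c_t(d_t)$ satisfy
$$|c_t(d_t)|_1\le M_1,\qquad\sum_t|E^tw_{t+1}|_1\le M_1,\qquad E\sum_t|w_{t+1}|^2\le M_1,\tag{4.3}$$
and so that $\Gamma^+(d_t,d_t^*)\le M_1$ at inner nodes. Here $M_1$ is moderate, and all bounds except the third in (4.3) hold on every scenario.

Let $Z_t$ be the vector of all the masses and all the processes $S$ in the hypothesis. Its components are nonnegative supermartingales. Stop $p$ when one exceeds a moderate level $M'$, chosen so that this has probability at most $\eta/2$.

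By (3.7), on the times before stopping at which a given frame is used, $c_t(d_t)$ is a fixed rational function of $Z_t\wedge M'$. Its denominators are at least $1/M$ in absolute value. It therefore extends to a function whose derivatives of order at most two are moderate.

A supermartingale with values in $[0,M']$ has expected total drift at most $M'$, and expected sum of squared increments at most $CM'^2$. Taylor's formula gives moderate bounds on the same two quantities for our rational function. The frame in use changes at most $2M$ times, so these bounds also hold for $c_t(d_t)$.

Finally, stop at $t+1$ when the sum of the absolute drifts through step $t$ first exceeds a larger moderate level. This has probability at most $\eta/2$. It replaces the last drift by $-c_t(d_t)$, which is bounded. The claim follows. By (4.2), $J(p^\rho)$ is moderate.

*Step 2: relaxed flows.* A *relaxed flow* has two departures at each inner node. The vector $d^-_t$ is used in the preceding step, and $d^+_t$ in the following one. We require that both have mass at most one, that $|c_t(d_t^\pm)|_1\le M_1$, and that $\Gamma^+(d_t^-,d^*_t)\le M_1$. The initial departure lies in $\mathcal D$. Put
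$$w_{t+1}=c_{t+1}(d^-_{t+1})-c_t(d^+_t),\qquad\bar w_t=E^tw_{t+1},\qquad\tilde w_{t+1}=w_{t+1}-\bar w_t .$$
The cumulative mismatch is
$$Y_t=\sum_{k\le t}c_k(d^+_k-d^-_k)=c_t(d_t^+)-\sum_{k<t}w_{k+1}.$$

For an adapted *planned drift* $b$, define
$$U_t=c_t(d^+_t)-\sum_{k<t}(b_k+\tilde w_{k+1}),\qquad \|U\|=\max_t|U_t|_\infty .$$
Then $\|Y\|\le\|U\|+\sum_t|\bar w_t-b_t|_1$.

Let $\chi(u)=\sum_j(u_j^2+T^{-C})^{1/2}$ and $\eta_1=\eta/(10M_1)$. Let $A$ be a moderate number, to be fixed in Step 4. For a random array $a$ with $\sum_t|a_t|_1\le A$, not necessarily adapted, define
$$\mathcal L=J+T^CE\sum_t|\Pi(d_t^+-d_t^-)|+\eta_1E\sum_t|\tilde w_{t+1}|^2+AE\sum_t\chi(\bar w_t-b_t)+E\sum_t\langle a_t,U_t\rangle .$$

For fixed $a$ and $b$, minimization of $\mathcal L$ is a tree problem of dimension $m-1$. To see this, first condition the coefficients in the last term. It then becomes a sum of linear functions of the variables of single steps. The only remaining link between steps is the second term.

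Introduce a state $z_t$ in the range of $\Pi$, and charge $T^C|z_t-\Pi d_t^-|$ to one step and $T^C|z_t-\Pi d_t^+|$ to the next. Minimize out the other variables of each step, and scale the polynomially bounded states into the unit cube. The resulting stage functions are finite and convex, with polynomial Lipschitz constants. By the induction hypothesis, we can compute a minimizer of $\mathcal L$ up to negligible error.

*Step 3: the multipliers.* We use the standard bound for exponential weights [13]. On an $\ell^1$-ball of radius $r$ in $R^k$, with step size $h$, the regret against linear payoffs $u^1,\dots,u^K$ is at most
$$r\Big(\frac{\log 2k}{h}+\frac h2\sum_i|u^i|_\infty^2\Big).\tag{4.4}$$

Run this method twice on each scenario. One copy produces $a^i$ in the ball of radius $A$. The other produces $\beta^i$ in the ball of radius $M_1$. At iteration $i$, put $b^i_t=E^t\beta^i_t$ and compute a relaxed flow $p^i$ minimizing $\mathcal L(\cdot,b^i,a^i)$. Give the first copy the gain vector $U^i$. Give the second the loss vector
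$$u^i_t=-A\nabla\chi(\bar w^i_t-b^i_t)-E^t\sum_{k>t}a^i_k,\qquad |u^i_t|_\infty\le2A.$$
The errors in these expectations have negligible effect.

We first bound $E\|U^i\|^2$. Since $E^t\sum_{k\ge t}|b_k^i|_1\le M_1$, expansion of the square gives $E(\sum_t|b^i_t|_1)^2\le2M_1^2$. Let $Q=E\sum_t|\tilde w^i_{t+1}|^2$. Doob's inequality yields
$$E\|U^i\|^2\le C(M_1^2+Q).$$
Comparison of $p^i$ with $p^\rho$ gives
$$\eta_1Q\le J(p^\rho)+1+CA(M_1+\sqrt Q).$$
Thus $E\|U^i\|^2$ has a moderate bound that does not depend on the number of iterations.

Let $b^*$ be the drift $\bar w$ of $p^\rho$. For the pair $(p^\rho,b^*)$ we have $U=0$. The function $\chi$ has polynomially bounded second derivatives. Near-minimality of $p^i$, tested by a short step toward $p^\rho$, therefore gives the first order inequality with $\chi$ linearized, up to negligible error. By convexity of $\chi$,
$$\mathcal L(p^i,b^i,a^i)\le J(p^\rho)+\eta/10+E\sum_t\langle u^i_t,b^i_t-b^*_t\rangle+\text{negligible}.$$
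Because $u^i$ is adapted, $b^i$ may be replaced here by $\beta^i$. By (4.3), $b^*$ lies in the ball of radius $M_1$ on every scenario.

Apply (4.4) to both copies with $h=K^{-1/2}$, take expectations, and average the iterates. For a moderate $K$, the averaged relaxed flow satisfies
$$J+T^CE\sum_t|\Pi(d^+_t-d^-_t)|+AE\|Y\|\le J(p^\rho)+\eta/2.\tag{4.5}$$

*Step 4: repair.* Put $\omega^j_t=\eta'/n-(1-2\eta')Y^j_t$. As long as $|Y_t|_\infty\le\eta'/n$, these weights lie in $[0,2\eta'/n]$. Define
$$\hat d_t=(1-2\eta')d^+_t+\sum_j\omega^j_td_t(F^j),\qquad \hat e_{t+1}=(1-2\eta')e_{t+1}+\sum_j\omega^j_te_{t+1}(F^j).$$
The same combination of steps would produce the next departure
$$\tilde d_{t+1}=(1-2\eta')d^-_{t+1}+\sum_j\omega^j_td_{t+1}(F^j).$$
At an inner node, $\hat d_{t+1}-\tilde d_{t+1}=(1-2\eta')\Pi(d_{t+1}^+-d_{t+1}^-)$, which has mass zero. At $\theta$ take $\hat d=\tilde d$. At the first inner node where $|Y|_\infty>\eta'/n$, send $\tilde d$ to the exit and stop. This always defines a flow, whether or not a competitor $p$ exists.

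The loss is Lipschitz in the next position. By (4.5), replacing $\tilde d$ by $\hat d$ therefore costs a negligible amount. By convexity and (3.6), the added flows $F^j$ cost at most $\eta'$ times a moderate number, including their share of the exit on stopping. The remaining cost of stopping is at most $(MM_1+M)\Pr(\|Y\|>\eta'/n)$.

Choose $\eta'$ small and then $A$ large. By (4.5), these costs total at most $\eta/2$. ∎

### B. Nearly optimal flows

An *anchor* at a node is a pair of nonempty compact convex sets $\mathcal X\subset D$, $\mathcal Y\subset D^*$ such that
$$\hat\Gamma\le C_3L\quad\text{on }\mathcal X\times\mathcal Y.$$
The constant $C_3$ is specified in §5. A flow is *rooted* if its initial departure is zero or has position in $\mathcal X$ (in $\mathcal Y$, for a dual flow). A system of size $M$ is *rooted* if its flows are rooted and have regret at most $M$.

For rooted flows, $S_0(p,q)\le CL+R_0(p)+R_0(q)$. Lemma 2 thus applies to rooted flows of moderate regret and cost, after its parameter $M$ is increased if necessary.

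**LEMMA 3.** *Let a rooted system have end $\tau>0$, and let $\eta$ be small. One can compute stopping times $\tau''\le\tau'\le\tau$ with $\Pr(\tau''<\tau)\le\eta$, together with the following.*

(a) *For any given $x\in\mathcal X$, a number $w(x)$. If $W$ is truncated at $\tau'$ and $W_0$ has a subgradient at $x$ in $\mathcal Y$, then $|w(x)-W_0(x)-k|\le\eta$, where $k$ does not depend on $x$.*

(b) *Rooted flows $\bar p,\bar q$ with masses at least $1/2$ before $\tau''$ and zero from $\tau''$ on. Their regrets are at most $CL$, whatever the size of the system.*

*Proof.* Let $q^0$ be the mean of the dual flows of the system, stopped at $\tau$. Its mass is at least $M^{-2}$ before $\tau$. Apply Lemma 2 with $q=q^0$, $\theta=\tau$, $\alpha=1$ and $\Psi=b(1-\mu)$, starting from a point of $\mathcal X$.

Use an optimal path as competitor, and choose the accuracy after $b$. By (4.2) and (3.5) we get a rooted flow $p^1$, and by symmetry a flow $q^1$, whose regrets up to $\tau$ are at most $M_2$ and whose expected losses of mass are at most $M_2/b$. Here $M_2$ is moderate and independent of the moderate number $b$.

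The observable process
$$Z_t=E^t\Big\{\sum_{t\le k<\tau}\ell_k^+(p^1,q^1)+\Gamma^+(d_\tau,d^*_\tau)\Big\}$$
is a supermartingale with $Z_0\le C(M_2+L)$. Choose small parameters with $\eta_0\ll\eta/(M_2+L)$ and $\eta_2\ll\eta\eta_0/L$. Let $\tau'$ be the first time, at most $\tau$, at which one of the two masses is below $1-\eta_2$, or the estimate of $Z_t$ exceeds $M_3$. For suitable moderate $b$ and $M_3\ge L$, we have $\Pr(\tau'<\tau)\le\eta/2$.

Merge the exits of $p^1,q^1$ at $\tau'$ into their departures. By (3.5) and Lemma 1(b),
$$R_t^W(q^1)\le C(Z_t+L)\le M_4\quad(t<\tau'),\qquad M_4=CM_3 .$$

Apply Lemma 2 again, now with $q=q^1$, $\theta=\tau'$, $\alpha=1$, $\mathcal D=\{(1,x)\}$, the parameter $\eta_0$ just chosen, and
$$\Psi(d)=\hat\Gamma(d,d^*_{\tau'})+(M_4+\eta_0^{-1})(1-\mu).$$
Summation by parts gives
$$E\sum_t\mu_tr^W_t(q^1)\ge R^W_0(q^1)-M_4E(1-\mu_{\tau'}).$$
Hence (3.5) for $W$ shows that every flow satisfies
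$$J(p)\ge\Gamma^W(d_0,d_0^*)+R^W_0(q^1)+\tfrac12R_0^W(p)+\eta_0^{-1}E(1-\mu_{\tau'}).\tag{4.6}$$

Use a $W$-optimal path from $x$ as competitor. The substitution of $\Gamma^+$ for $\Gamma^W$ costs at most $C\eta_0(M_2+L)$, plus $CL/\eta_0$ times the expected exit mass. That mass is at most $\eta_2+\Pr(\rho<\theta)$. Choosing the accuracy in Lemma 2 last, we obtain
$$J(\hat p)\le\nu_0\Gamma^W(x,y_0)+R_0^W(q^1)+\eta/4,\tag{4.7}$$
where $d_0^*=\nu_0(1,y_0)$.

Suppose $(x,y)\in\partial W_0$ with $y\in\mathcal Y$. The function $\Gamma^W(d,y_0)-\Gamma^W(d,y)$ is linear in $d$ and minorizes $\Gamma^W(d,y_0)$. It equals $\Gamma^W(x,y_0)$ at $(1,x)$, and is at least $-CL$ at $d_0(\bar F)$. For $\hat p$, the first term of (4.6) is therefore at least $\nu_0\Gamma^W(x,y_0)-C\eta'L$. So (a) holds with $w(x)$ an estimate of $J(\hat p)/\nu_0+\langle x,y_0\rangle$.

For any $x\in\mathcal X$, (4.6) and (4.7) give $R_0^W(\hat p)\le CL$ and $E(1-\mu_{\tau'})\le C\eta_0L$. Construct a dual flow in the same way. Stop both at the first time $\tau''\le\tau'$ at which one mass is below $1/2$, or at $\tau'$. Their total $W$-loss is at most $CL$. By Lemma 1(b), so is their total loss for $V$. Now (3.5) bounds their regrets, which proves (b). ∎

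### C. Domination

Consider a rooted system, a rooted dual flow $q$ of moderate regret, and a stopping time $\theta\le\tau$. Let $A(p)=E\sum_{t<\theta}\alpha_t\ell_t^+(p,q)$.

On an event known at time $\theta$, let there be given a closed convex function $\varphi\ge0$. It is polynomially bounded on a subcube of $D$ of at least half the width, and infinite elsewhere. Off that event we require $d_\theta=0$.

Extend $\varphi$ homogeneously. Its epigraph is a pointed cone in $R^{m+2}$, which defines an order $\preceq$. The *lift* of $d$ is $(d,\varphi(d))$.

**LEMMA 4.** *Let $\eta_1\le\eta$ be small. One can compute rooted flows $p^1,\dots,p^n$, with $n\le CL/\eta$, and vectors $(d_\theta(p^i),\beta^i)\succeq0$, such that*
$$A(p^i)+E\beta^i\le2/\eta .$$
*Their sum $c$ has the following property. Let $p$ be rooted and of moderate regret. Suppose $A(p^\rho)+E\varphi(d_\theta)\le A_0$, with $A_0$ moderate, whenever $\Pr(\rho<\theta)\le\eta_1$. Then the lift of $d_\theta$ is $\preceq c$, except with probability $C\eta(1+A_0)$.*

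*Proof.* Let $v(c)=\log\operatorname{vol}[0,c]$, where $[0,c]=\{a:0\preceq a\preceq c\}$. This function is increasing, and it is concave by the Brunn–Minkowski inequality.

Suppose $a\succeq0$ and $a\not\preceq c$. Every chord of $[0,c]$ parallel to $a$ is then shorter than $a$. Since $[0,c+a]$ contains $[0,c]+\{ta:0\le t\le1\}$, we get
$$v(c+a)\ge v(c)+\log2.\tag{4.8}$$

For $p^1$ take a flow of negligible mass that ends at the center of the subcube. Choose $\beta^1$ negligible and such that its vector is at distance at least $T^{-C}$ from the boundary of the cone.

Given the current sum $c$, obtain the next flow from Lemma 2, with accuracy $\eta_1$ and all rooted initial departures allowed. Use the weights $\eta\alpha_t$ and
$$\Psi(d)=\min_{\beta\ge\varphi(d)}\Big\{\eta\beta+1-\min\{1,\ v(c+(d,\beta))-v(c)\}\Big\}.$$
Where $d_\theta=0$ is required, put $\Psi(0)=1$. If $\theta=0$, minimize directly. Comparison with the zero flow gives the stated cost bound.

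The minimizing $\beta$ is at most $\varphi(d)+1/\eta$. All the vectors are therefore polynomially bounded, and $v$ increases by at most $CL$ altogether. With $n$ of order $L/\eta$, some iteration has expected truncated increment at most $\eta$. Its objective value is at least $1-\eta$.

At that iteration, let $P$ be the probability that the lift of $d_\theta$ is not dominated by the current sum. Comparison with $p^\rho$ and (4.8) give
$$1-\eta\le\eta A_0+1-(P-\eta_1)\log2+\eta_1 .$$
This bounds $P$ as asserted, and the final sum dominates the current one. ∎

## 5. Construction of the frames

Put $\kappa_0=10^{-2}$ and $u=10^{-3}$. A *target* at an anchor consists of two primal paths starting in $\mathcal X$, two dual paths starting in $\mathcal Y$, and a stopping time $\omega>0$ at which all four are stopped. For $t<\omega$ we require that:

- the four remaining regrets and the four values of $\Gamma_t$ are at most $C_2L$;
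- the pairing is at most $-\kappa_0$.

The constant $C_2$ is taken large enough for §6, where the requirement involves only the constants of Lemma 1. We then take $C_3$ sufficiently large in terms of $C_2$.

Targets are unknown to the procedure. We shall build a system which, for every target, lasts until $\omega$ with high probability. The first lemma gives two ways in which a pairing can persist.

**LEMMA 5.** *Let $p,\bar p,q,\bar q$ have unit initial masses and be followed up to a fixed time $H$. Suppose $\bar p,\bar q$ have masses at least $1/2$ wherever any of the four has positive mass. Let $\pi_t=\langle y_t-\bar y_t,x_t-\bar x_t\rangle$, and let $0<\kappa\le1\le\Lambda$.*

*Let $Z$ be the total mass lost by the four flows, plus the sum of $\sum_{t<H}\ell_t+(G_H-\Lambda)^+$ over the pairs $(p,\bar q)$, $(\bar p,q)$, $(\bar p,\bar q)$. Suppose $EZ\le(\kappa/C\Lambda)^2$ for a sufficiently large $C$, and that one of the following holds:*

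(i) *$\pi_0\ge\kappa$;*

(ii) *$\Pr(\pi_H\le-\kappa)\ge3/4$ and $\Pr(\pi_H>\kappa/8)\le\kappa/(30\Lambda)$.*

*Then, with probability at least $\kappa/(6\Lambda)$, all masses are at least $1/2$ and $|\pi_t|\ge\kappa/4$ for all $t\le H$.*

*Proof.* Put $\zeta=EZ$, and let $Z_t$ be the conditional expectation of the part of $Z$ remaining at $t$. By (3.5), all four remaining regrets are at most $2(\Lambda+Z_t)$. For the three listed pairs, $S_t\le5(\Lambda+Z_t)$. Define
$$X_t=S_t(p,\bar q)+S_t(\bar p,q)-S_t(p,q)-S_t(\bar p,\bar q).$$

Let $B_t$ be the expected remaining decrement of the first two terms. It is a nonnegative supermartingale. The mass decrements of a flow sum to at most one, so optional stopping bounds their expected sum against $Z_t$ by $\zeta$. Thus (3.6) gives $B_0\le C\Lambda\zeta$.

The last two terms of $X$ are supermartingales. For stopping times $\rho$ with $t\le\rho\le H$, it follows that
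$$X_t\le E^tX_\rho+B_t.$$
Also $X_0=\pi_0$ and $X_H\le2\Lambda+Z_H$.

Outside an event of probability $2\sqrt\zeta$, all masses stay at least $1-\sqrt\zeta$ and $Z_t\le1$ throughout. There (3.7) gives
$$|\pi_t-X_t|\le C\sqrt\zeta\,(\Lambda+|X_t|).\tag{5.1}$$

In case (i), stop when $X_t\le\kappa/2$. If $P$ is the probability that this never happens, then
$$\kappa\le\kappa/2+2\Lambda P+C\Lambda\zeta.$$
Hence $P\ge\kappa/(5\Lambda)$.

In case (ii), the hypotheses and (5.1) give
$$E(X_H+\kappa)^+\le\tfrac9{32}\kappa+\tfrac1{10}\kappa+C\Lambda\sqrt\zeta\le0.4\kappa .$$
The process $(X_t+\kappa)^+$ is dominated by the supermartingale $E^t(X_H+\kappa)^++B_t$. With probability at least $1/4$, it therefore never exceeds $0.6\kappa$.

In both cases (5.1) completes the proof. ∎

The next lemma is the central step. It replaces a system by one whose size does not depend on that of the original.

**LEMMA 6.** *There is a moderate $M_0$ with the following property. From a rooted system of any moderate size, with end $\tau>0$, one can compute a system of size $M_0$, rooted at the same anchor, whose end $\tilde\tau$ satisfies*
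$$\Pr(\tilde\tau<\omega\wedge\tau)\le u/2$$
*for every target.*

*Proof.* We shall choose $\Lambda,\eta,n,\kappa,\Lambda_1,\Lambda_2,\zeta,K,M_0$, in this order and independently of the given size. The accuracies in Lemma 2 are chosen afterward, and may depend on that size.

*Step 1: good time intervals.* Obtain $\bar p,\bar q,\tau''$ from Lemma 3, with $\Pr(\tau''<\tau)\le u/10$. Fix a target, for purposes of analysis only. Let $\omega'$ be the earliest of $\omega$, $\tau''$, and the following two times:

- the first time that some $S_t$ formed from the target and $\bar p,\bar q$ exceeds $C'L$;
- the first time that some $S_t$ between a flow of the given system and any of the flows under consideration exceeds $M'$.

For a constant $C'$ and a moderate $M'$, each of these two events has probability at most $u/10$. Stop the target paths at $\omega'$. Take $\Lambda=CL$ so that $\Gamma^+\le\Lambda/2$ before $\omega'$, for all pairs from the target and $\bar p,\bar q$.

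For $t<\omega'$, let $\lambda_t$ be the sum of:

- $\ell_t^+$ for each primal target path against $\bar q$;
- $\ell_t^+$ for $\bar p$ against each dual target path and against $\bar q$;
- $E^t\{(S_{t+1}(\bar p,\bar q)+L)1_{\omega'=t+1}\}$.

Put $\lambda_t=0$ afterward. By (3.8), $E\sum\lambda_t\le CL$.

At a node of time $\sigma<\omega'$, call $[\sigma,H]$ *good* if $E^\sigma\sum_{\sigma\le t<H}\lambda_t\le\zeta$. In that case $\omega'\le H$ has conditional probability at most $\zeta$. Moreover, for fixed $H'\in[\sigma,H]$,
$$E^\sigma\Big\{\sum_{\sigma\le t<H'}\ell^+_t(\bar p,\bar q)+(G_{H'}(\bar p,\bar q)-\Lambda)^+\Big\}\le C\zeta .\tag{5.2}$$
The last term of $\lambda$ accounts for the contribution after $\omega'$.

*Step 2: continuations.* Write
$$\psi_t(d)=(\Gamma^+(d,d^*_t(\bar q))-\Lambda\mu)^+.$$
For each node with $t<\tau''$, each $H>t$, and each $x$ in a grid of negligible mesh, apply Lemma 2 from that node. Use
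$$\mathcal D=\{(1,x)\},\qquad q=\bar q,\qquad\alpha=1,\qquad\theta=H\wedge\tau'',\qquad\Psi=\psi_H,$$
and require zero departure at $\tau''$.

Scale the output to unit initial mass, and call it a *continuation*. Its initial position $\iota_t(x)$ is the position of $(1-2\eta')(1,x)+\eta'd_t(\bar F)$. Thus $\iota_t$ is a homothety with ratio close to one. For $H=t$, use the flow with no steps at $\iota_t(x)$. Convex combinations provide continuations from every point of $\iota_t(D)$.

Estimate the costs of the continuations from above, with negligible error. Let $U_{t,H}$ be the convex envelope of these estimates on $\iota_t(D)$, and put
$$\varphi_{t,H}=(U_{t,H}+\psi_t)/\zeta .$$

Before $\omega'$, the hypotheses of Lemma 2 hold for each target path $x_t$. They also hold after its initial point is moved to a neighboring grid point, a change of negligible cost. In (4.2) we have $\Gamma^+\le\Lambda$. With sufficient accuracy, therefore,
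$$U_{t,H}(\iota_t(x_t))\le2E^t\sum_{t\le k<H}\lambda_k+\zeta\qquad(t<\omega').\tag{5.3}$$

*Step 3: one attempt.* The new system is built in $K$ attempts, beginning with no frames. Let $\sigma$ be the first time not covered by the new frames so far. Let $I_j$ be the dyadic interval of $2^j$ times that contains $\sigma$, and let $h_j$ be its last time, capped at the horizon. There are $O(L)$ levels $j$, and $h_0=\sigma$.

For each pair $i\le j$ put $t=h_i$ and $H=h_j$. Apply Lemma 4 with $q=\bar q$, $\theta=t\wedge\tau''$, and $\varphi=\varphi_{t,H}$ on $\{t<\tau''\}$. Use weights $\alpha_k=1$ for $k<\sigma$ and $\alpha_k=1/\zeta$ for $k\ge\sigma$. Do the same on the dual side.

Let $c,c^*$ be the resulting sums, with last coordinates $\beta,\beta^*$. Let $p,q$ be the means of the $n$ flows on each side. Define
$$\mathcal A=\{x:\ (1,x,\varphi(x))\preceq4c\},$$
and define $\mathcal B$ dually. Add two frames.

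(a) The frame $(p,\bar p,q,\bar q)$, with start $\sigma$, and with $p,q$ closed at $t$.

(b) A frame with start $t$, defined as follows. Choose $(x,y)\in\mathcal A\times\mathcal B$ maximizing
$$k(x,y)=\langle y-\bar y_t,x-\bar x_t\rangle.$$
Follow $p$ until $t$ and split off $(1,x)/(4n)$. Follow the correspondingly scaled continuation from $x$ until $H$, and close it. Do the same for $y$. Complete the frame with $\bar p,\bar q$. Where no choice exists, stop both flows.

These flows are rooted. Their regrets are bounded in terms of $\Lambda,n,\eta$ alone. Indeed, $\bar q$ has mass at least $1/2$ before $\tau''$. By (3.5), the regret on each portion is at most twice the sum of its loss and its final $G$. These quantities, and the regret of splitting, are controlled by the cost bound of Lemma 4, by $\Gamma^+\le\Lambda\mu+\psi$, and by $\varphi\le4\beta$ on $\mathcal A$.

*Step 4: an alternative.* We claim that there is a small $\delta$, independent of the given size, with the following property. Outside an event of probability $u/10$, determined at time $\sigma$, every pair $i\le j$ with $[\sigma,h_j]$ good satisfies at least one of these statements:
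$$\text{frame (a) covers }[\sigma,h_i]\text{ with conditional probability at least }\delta;\tag{5.4}$$
$$\text{frame (b) covers }[h_i,h_j]\text{ with conditional probability at least }\delta.\tag{5.5}$$

Use as competitor in Lemma 4 the flow equal to $(1-2\eta')$ times a target path plus $\eta'\bar F$. Stop it at $\omega'$, and also at $\sigma$ unless $[\sigma,H]$ is good. Where it survives, its position at $t$ is $\iota_t(x_t)$.

Since $\eta'$ is chosen after $\zeta$ and $M'$, we may assume that this flow has $\psi=0$ before $\omega'$. We may also assume that $\eta'\bar F$ contributes at most $\zeta$ to its conditional remaining loss. By (5.3) and (4.2), the hypothesis of Lemma 4 holds with $A_0=C\Lambda$, provided $\eta_1\le\zeta/\Lambda$.

Take $\eta=1/(C\Lambda L^2)$, which fixes $n$, and put $\kappa=\kappa_0/(160n^2)$. Apply Markov's inequality and a union bound over $i,j$. Outside an event of probability $u/10$, the following hold conditionally at $\sigma$, for all good pairs:

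- with probability at least $0.8$, we have $t<\omega'$, and the lifts of the four perturbed target positions are dominated by $2c$ and $2c^*$;
- the expectation of $\beta+\beta^*$ is at most $\Lambda_1$;
- the expected losses $\ell^+$ of $np$ against $\bar q$, and of $\bar p$ against $nq$, from $\sigma$ to $t$, are at most $\zeta\Lambda_1$.

Here $\Lambda_1$ is moderate and independent of $\zeta$. Fix such a node. Let $\mathcal E$ be the event that $\max_{\mathcal A\times\mathcal B}k>\kappa/8$.

Suppose first that $\Pr(\mathcal E)\ge\kappa/(250\Lambda)$. Choose $\Lambda_2$ large. By Markov's inequality and (5.2), on at least half of $\mathcal E$ we have both $\beta+\beta^*\le\Lambda_2$ and a bound $\zeta\Lambda_2$ on the conditional remainder of (5.2) from $t$ to $H$.

At such a node, the chosen continuations have cost at most $4\zeta\Lambda_2$. Normalize the masses of $\bar p,\bar q$ to one. By (3.8), $\ell^+$ also controls the mass lost. If $\zeta$ is small enough, Lemma 5(i) applies with $\kappa/8$ and $4\Lambda$. This proves (5.5).

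Suppose instead that $\Pr(\mathcal E)<\kappa/(250\Lambda)$. Consider a node outside $\mathcal E$ at which domination holds. The four perturbed target positions have pairing at most $-\kappa_0/2$. That pairing is
$$k(x,y)+k(x',y')-k(x,y')-k(x',y),$$
and each value of $k$ is at most $\kappa/8$. Hence one value, say $k(x,y)$, is at most $-\kappa_0/5$.

Let $x^c,y^c$ be the positions of $c,c^*$. The vector $4c-(1,x,\varphi(x))$ lies in the cone and has mass at least one, so its position belongs to $\mathcal A$. Thus $x^c$ is a convex combination of $x$ and another point of $\mathcal A$, with weight at least $1/(4n)$ on $x$. The same holds dually. By bilinearity,
$$k(x^c,y^c)\le-\frac{\kappa_0}{80n^2}+\frac\kappa8\le-\kappa .$$
This occurs with conditional probability at least $3/4$.

Even without domination, $k(x^c,y^c)\le\kappa/8$ outside $\mathcal E$, provided $c,c^*$ have masses at least $1/4$. For then $x^c\in\mathcal A$ and $y^c\in\mathcal B$. The masses of $np,nq$ at $\sigma$ are at least $1/2$, because domination has positive probability. By (3.8), they fall below $1/4$ with probability at most $C\zeta\Lambda_1$.

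Normalize the four flows of frame (a) at $\sigma$. Their losses are controlled by the bounds above and (5.2). Their terminal excesses are controlled by $\psi_t\le\zeta\varphi$. Thus $EZ\le C\zeta(1+\Lambda_1)$ in Lemma 5, with $4\Lambda$ in place of $\Lambda$. For small $\zeta$, part (ii) gives (5.4). The claim is proved, with $\delta=(\kappa/C\Lambda)^2$.

*Step 5: the number of attempts.* Call an attempt *useful* if $\sigma<\omega'$ and the exceptional event of Step 4 does not occur. We bound the expected number of useful attempts, independently of $K$.

Call a dyadic interval *marked* if, at some time in it, the conditional expectation of the remaining sum of $\lambda$ over that interval exceeds $\zeta$. By the maximal inequality, the expected number of marked intervals is at most $CL/\zeta$ at each level, and $CL^2/\zeta$ in all.

For a useful attempt, let $j$ be the largest level for which $[\sigma,h_j]$ is good. Level zero is always good. The interval $I=I_j$ is either the top interval or a child of a marked one. So the expected number of distinct intervals $I$ that occur is at most $CL^2/\zeta$.

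Let $i\le j$ be the largest level for which this attempt covers $[\sigma,h_i]$ with conditional probability at least $\delta$. Either alternative of Step 4 shows that $i=0$ qualifies. If $i<j$, then (5.5) holds at level $i+1$.

Fix $I$ and the level $i<j$. For each interval $I'=I_{i+1}$ that occurs with them, take the first such attempt. If that attempt covers $[h_{i+1},h_j]$, no later attempt begins in $I$ to the right of $I'$. These events of success are therefore disjoint. Each has conditional probability at least $\delta$. It follows that
$$\sum_{I'}\Pr(I,I'\text{ occur})\le\delta^{-1}\Pr(I\text{ occurs}).$$

Now fix $I$, $I'$ and the child $I_i$ of $I'$. An attempt that covers $[\sigma,h_i]$ is the last to begin in $I_i$. By the same argument, the expected number of attempts of this type is at most $\delta^{-1}\Pr(I,I'\text{ occur})$. When $i=j$, the bound is $\delta^{-1}\Pr(I\text{ occurs})$.

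Summing, the expected number of useful attempts is at most $CL^3/(\zeta\delta^2)$. The starting times of the attempts are nondecreasing, so
$$\Pr(\tilde\tau<\omega')\le\frac u{10}+\frac{CL^3}{K\zeta\delta^2}\le\frac u5$$
for a moderate $K$. Also $\Pr(\omega'<\omega\wedge\tau)\le3u/10$.

Finally take $M_0$ to exceed the number of new frames, their regrets, and the reciprocals of the lower bounds on masses and pairings obtained in Step 4. ∎

We now specify the anchors to be used. At each node, order $R^{m+2}$ by the homogeneous epigraph of $\hat V$, and put
$$\mathcal X_a=\{x:(1,x,\hat V(x))\preceq a\}.$$
Define $\mathcal Y_{a^*}$ dually. Our list contains every anchor $(\mathcal X_a,\mathcal Y_{a^*})$ with $a,a^*$ in a polynomially bounded grid of negligible mesh. It also contains the polynomially many anchors of §6.

All constructions are performed simultaneously for all starting nodes and listed anchors. Only $N+1$ starting nodes lie on any scenario, so this respects the definition of a round.

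**LEMMA 7.** *For every node and listed anchor, one can compute a rooted system of size $M_0$ whose end satisfies $\Pr(\tau<\omega)\le u$ for every target.*

*Proof.* We prove by induction on $i$ that we can achieve
$$\Pr(\tau<\omega\wedge2^i)\le u.\tag{5.6}$$
For $i=0$, choose two points of $\mathcal X$ and two of $\mathcal Y$ with pairing at most $-\kappa_0$, and close the four flows at once. If no such points exist, or the node is a leaf, there is no target. Whenever a system satisfying (5.6) has end zero there is likewise no target, and we leave it unchanged.

Suppose (5.6) is available everywhere. We describe how to extend any rooted system of moderate size beyond its end $\tau>0$.

Apply Lemma 4 with $\theta=\tau$, $\alpha=1$, and $q=q^0$ as in Lemma 3. Let $\varphi=\hat\Gamma(\cdot,y)$, where $y$ is the position of the exit of $q^0$ at $\tau$. Do the same dually. A linear change of the last coordinate identifies these orders with the orders defined by $\hat V$ and $\hat V^*$.

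The target paths have moderate cost. Outside an event of arbitrarily small constant probability, their lifts at $\tau<\omega$ are therefore dominated by the resulting vectors $c,c^*$.

The bilinear form
$$[(\mu,z,\beta),(\nu,w,\beta^*)]=\nu\beta+\mu\beta^*-\langle z,w\rangle$$
is nonnegative on the two cones, and equals $\hat\Gamma$ on lifts. The flows from Lemma 4 have moderate regret by (3.5). Together with (3.6) and the bounds on their last coordinates, this shows that $E[c,c^*]$ is moderate. We may thus also assume $[c,c^*]\le M''$ for a moderate $M''\ge1$. Arrange that the total exceptional probability is at most $u/30$.

Put $\eta=1/(5M'')$. In the norm whose unit ball is $\{z:-c\preceq z\preceq c\}$, the interval $\{0\preceq z\preceq2c\}$ is covered by $(C/\eta)^{m+2}$ balls of radius $\eta/8$. Add $\eta c/2$ to their centers and round to the grid. Since $c$ is at distance at least $T^{-C}$ from the boundary of the cone, the rounding error is below $\eta/8$ in this norm.

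We obtain a moderate family of grid points. For every $z$ in the interval, some member $a$ satisfies
$$z\preceq a\preceq z+\eta c\preceq3c.$$
Retain only members with $a\preceq3c$, and proceed dually.

Apply this to the sums $z,z^*$ of the two primal and the two dual target lifts. Then
$$[a,a^*]\le[z,z^*]+5\eta[c,c^*]\le4(2C_2L+CL)+1\le C_3L .$$
So one of these moderately many pairs defines an anchor, and the remainder of the target is a target at that anchor.

Append the systems (5.6) of all these anchors. To root one of their primal flows, follow the mean of the flows from Lemma 4 until $\tau$. Split off $1/(3n)$ times its initial departure, which is possible because $a\preceq3c$, and then follow it on that scale. Treat the dual flows likewise. The regrets remain moderate, so we have a rooted system of moderate size.

Outside the exceptional event, on $\{\tau<\omega\}$, the extended system reaches $\omega\wedge(\tau+2^i)$ with conditional probability at least $1-u$.

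Start with the system (5.6) and extend it three times. If the result does not reach $\omega\wedge2^{i+1}$, at least three of its four portions have failed. This has probability at most $4u^3+u/10$. Lemma 6 now restores the size $M_0$, at an additional failure probability $u/2$. This proves (5.6) for $i+1$.

There are $O(L)$ levels. Each begins with systems of the same size $M_0$, so each takes the same moderate number of rounds. ∎

## 6. Proof of Theorem 2

It remains to improve (3.4). Fix a node before time $N$. Consider all segments $x_a=x_0+a(x_1-x_0)$, $0\le a\le1$, whose endpoints lie in a grid of negligible mesh and satisfy
$$\hat V(x_0)+\hat V(x_1)-2\hat V(x_{1/2})\le C_4L.\tag{6.1}$$
The constant $C_4$, fixed below, depends only on Lemma 1. Associate with such a segment the anchor
$$\mathcal X=[x_0,x_1],\qquad\mathcal Y=\{y:\ \hat\Gamma(x_0,y)\le C_3L,\ \hat\Gamma(x_1,y)\le C_3L\}.$$

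Let $y$ be a subgradient of $V$, or of any truncated $W$, at $x_a$ with $1/6\le a\le5/6$. Lemma 1(b) and (6.1) give
$$(1-a)\hat\Gamma(x_0,y)+a\hat\Gamma(x_1,y)\le(C+C_4)L .$$
Thus $y\in\mathcal Y$ if $C_3$ is large enough.

Take the system of Lemma 7 and apply Lemma 3, with $\eta=u$. We obtain a truncation time $\tau'$ and a number $g$ within $\kappa_0$ of
$$g^0=3\{W(x_{2/3})-W(x_{1/3})\}.$$
If the system has end zero, put $\tau'=0$ and $W=\hat V$, and evaluate $g^0$ directly. We claim that
$$6\{V(x_{1/6})-V(x_0)\}-13\kappa_0\ \le\ g\ \le\ 6\{V(x_1)-V(x_{5/6})\}+13\kappa_0.\tag{6.2}$$

The number $g^0$ is a subderivative of $W$ along the segment at some $a\in[1/3,2/3]$. If (6.2) fails, compare it with a subderivative of $V$ at $1/6$ or $5/6$. This gives pairs in $\partial V$ and $\partial W$, both belonging to the anchor, whose pairing is less than $-2\kappa_0$.

Continue these pairs optimally up to $\tau'$. Let $\omega_1$ be the first time their pairing exceeds $-\kappa_0$, with $\omega_1=\infty$ if this does not happen by $\tau'$. Lemma 1(a) and optional stopping give
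$$-2\kappa_0\ge-\kappa_0-\Pr(\omega_1>\tau').$$
Hence $\Pr(\omega_1>\tau')\ge\kappa_0$. On this event $\tau'$ is not a leaf time, since at the leaves $\hat V=V$ and the pairing is nonnegative.

Close the four paths at $\tau'$, and put $\omega=\omega_1\wedge(\tau'+1)$. Their remaining regrets are at most $CL$ by Lemma 1(c). The two uncrossed values of $\Gamma$ are at most $CL$ by Lemma 1(b). So are the crossed values before $\omega$, because
$$\Gamma(x,y')+\Gamma(x',y)=\Gamma(x,y)+\Gamma(x',y')+\langle y-y',x-x'\rangle.\tag{6.3}$$
We have therefore constructed a target. But Lemmas 7 and 3 imply $\Pr(\tau'<\omega)\le2u<\kappa_0$. This contradiction proves (6.2).

Now choose any convex $B$-Lipschitz function $V'$ with $\Delta(V',\hat V)\le1$ which satisfies (6.2), in place of $V$, for all the segments. This choice uses only the record at the node. Such a function exists, since $V$ is one.

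Suppose $(x,y)\in\partial V$ and $(x',y')\in\partial V'$ have negative pairing. The proof of Lemma 1(b) bounds $\hat\Gamma(x,y)$ and $\hat\Gamma(x',y')$ by $CL$. Identity (6.3) for $\hat\Gamma$ then bounds $\hat\Gamma(x',y)$ by $CL$. For a suitable $C_4$, the segment from $x$ to $x'$, rounded to the grid, therefore satisfies (6.1).

Use the left inequality of (6.2) for $V$ and the right one for $V'$. Up to negligible rounding errors, the subgradient inequalities give
$$\langle y,x'-x\rangle\le g+13\kappa_0,\qquad\langle y',x'-x\rangle\ge g-13\kappa_0 .$$
Consequently $\Delta(V,V')\le26\kappa_0+\text{negligible}<1/2$.

We have halved the bound (3.4) at every node in a moderate number of rounds. Repeating this $O(L)$ times proves Theorem 2 in dimension $m$, and completes the induction. ∎

## 7. Special structures

### A. The separable case

The separable problem of [1, §3A] is

**SP** Minimize $E\sum_kf_{0k}(\xi^k,u_k)$ over nonanticipative $u_k\in U_k(\xi^k)$, subject to $\sum_kf_{ik}(\xi^k,u_k)\le0$ a.s. for $i=1,\dots,m$.

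Suppose the $U_k$ are measurable multifunctions with nonempty compact convex values, in spaces of any finite dimension. Suppose the $f_{ik}$ are normal convex integrands, with $0\le f_{0k}\le1$ and $|f_{ik}|\le1$ on $U_k$. No recourse condition is imposed.

**THEOREM 3.** *Under these assumptions, let* SP *be feasible and $0<\varepsilon\le1$. There is a randomized nonanticipative policy with $u_k\in U_k$ such that*
$$E\sum_kf_{0k}\le\inf\mathrm{SP}+\varepsilon,\qquad E\max_i\Big(\sum_kf_{ik}\Big)^+\le\varepsilon .$$
*It makes at most $\exp\{(\log(16N/\varepsilon))^{C(m)}\}$ simulator calls.*

*Proof.* Write $f_k=(f_{1k},\dots,f_{mk})$, put $x_0=0$, and define
$$c_k(x,x')=\min\Big\{f_{0k}(u):\ u\in U_k,\ \ x'\ge\Big(1-\frac1k\Big)x+\frac{f_k(u)}{2k}\Big\}.$$
The choice $x'=(1,\dots,1)$ shows that (A2) holds with $r_0=1/(2N)$. Every feasible sequence satisfies $2Nx_N\ge\sum_kf_k(u_k)$, and equality can be achieved for any controls.

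Add $2NA\max_i(x_{N,i})^+$ to the last cost, with $A=(N+1)/\varepsilon$. The resulting problem has value at most $\inf\mathrm{SP}$. Divide the costs by $1+2NA$ and apply Theorem 1 with the correspondingly reduced accuracy. This gives
$$E\sum_kf_{0k}+A\,E\max_i\Big(\sum_kf_{ik}\Big)^+\le\inf\mathrm{SP}+\varepsilon\le N+1 .$$
Both assertions follow. ∎

### B. Discrete time stochastic control

Consider the dynamics of [1, §4],
$$z_{k+1}=Az_k+Bu_k+\xi_{k+1},\qquad z_k\in R^m,$$
where $A$ and $B$ are now matrices. Suppose the costs are additive, normal convex, and bounded. Suppose the constraints on $(z_k,u_k)$ are measurable, closed and convex, with compact control sets. Costs and constraints may depend on the entire history of the noise.

Take $x_k=Az_k+Bu_k$ as the state, so that $z_k=x_{k-1}+\xi_k$, and minimize out $u_k$. If the constraints confine $x_k$ to a cube and (A2) holds, then Theorem 1 applies after scaling. The resulting policy satisfies the state constraints almost surely. Its sample bound does not depend on the number of controls or on the memory of the noise.
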